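# Rounds of finite-precision least squares and the problem of learning noisy halfspaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational learning theory; Halfspaces; Regularized least squares; Linear sketches; Adaptivity; Lower bounds

**Abstract.** One regularized least squares fit learns a halfspace, under the uniform distribution on $S^{n-1}$, to error $O(\sqrt{n/m})$ from $m$ examples. We ask how far repeated fitting can improve this under random classification noise of a fixed rate in $(0,1/2)$. The learner sees the unlabeled sample and, in each of $T$ rounds, obtains exact linear combinations of the labels, $B$ bits in all. With $T$ fits, the error is $O((n/m)^{1-2^{-T}})$. We prove that no such learner does better by more than a factor $O(\log^3m)$ when $T$ is fixed, $m$ is large and $\log m\le n\le B\le m^{2^{-T}/12}$. For $(n\log m)^2\le B\le m$, we also prove that $\log_2\log_Bm\pm O(1)$ rounds are necessary and sufficient for error $O(n\log m/m)$.

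## 1. Introduction

Minh [1] proved that regularized least squares learns a noisy halfspace on the sphere to accuracy $\epsilon$ from $O(n/\epsilon^2)$ examples, as does the Average algorithm of Servedio [2]. Under random classification noise, however, about $n/\epsilon$ examples contain enough information. One may hope to close the gap with richer features, better use of the fitted coefficients, or a few further fits.

Both algorithms read the labels only through one linear map. This paper determines what can be achieved by $T$ adaptively chosen maps of finite precision. In the range of parameters given in the abstract, and up to logarithms, the sample sizes needed for one, two and three rounds are
$$n/\epsilon^{2},\qquad n/\epsilon^{4/3},\qquad n/\epsilon^{8/7},$$
and the exponent for $T$ rounds is $1+1/(2^T-1)$. These sizes are attained by calling the algorithm of [1] $T$ times. Within this range, additional features save at most logarithmic factors, while each additional round improves the exponent.

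Our main contribution is the lower bound. It allows exact sums, reuse of the same examples in all rounds, features that depend on the whole unlabeled sample, and unlimited computation.

### 1.1. Organization of the paper

Sections 2 and 3 fix the learning problem and discuss earlier work. Section 4 defines the class of algorithms. Section 5 contains the theorems and Section 6 their proofs.

## 2. The binary classification problem

A learner receives independent examples $(x_i,y_i)_{i=1}^m$ from a distribution $\rho$ on $X\times\{-1,1\}$ and returns a classifier $\hat f$. As in [1], its error is the probability of disagreement with the Bayes classifier $f^*$:
$$\operatorname{err}(\hat f)=\rho_X\{x:\hat f(x)\ne f^*(x)\}.$$
We write $y=(y_1,\dots,y_m)$. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. Logarithms without a base are natural.

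## 3. The problem of learning halfspaces

### 3.1. Halfspaces with random classification noise

Throughout, $n\ge2$, $\rho_X$ is uniform on $S^{n-1}$, and $f^*(x)=\operatorname{sgn}\langle w,x\rangle$. Two halfspaces whose normals form an angle $\beta$ disagree with probability $\beta/\pi$. Each label is flipped independently with probability $\eta\in(0,1/2)$, and we put
$$\gamma=1-2\eta.$$
This is the constant case of the monotonic noise considered in [1]. Theorem 1 there gives error at most $14\sqrt n\log(2/\delta)/(\gamma\sqrt m)$ with probability $1-\delta$, provided $m\ge573n\log^2(2/\delta)/\gamma^2$.

### 3.2. Previous work

Empirical risk minimization attains error $O(n\log m/(\gamma^2m))$ [3]. Efficient algorithms come close to this by iterative refinement; see [4] for a recent example. Localization near the current boundary goes back to margin-based active learning [5]. Our upper bound is a routine use of its rejection sampling form, due to Diakonikolas, Kane and Stewart [6]. One-shot averaging for biased halfspaces is studied in [7].

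Daniely and Feldman [8] and Dagan and Feldman [9] showed that statistical query learning of large-margin halfspaces requires interaction under worst-case marginals. Statistical query bounds rely on perturbed answers and do not apply to exact sums. Indeed, sufficiently many precise gradient steps can simulate any sample-based learner [10].

Exponents involving $2^{-T}$ are familiar from batched bandits [11] and batched convex optimization [12], where each round produces new observations. Round lower bounds for linear measurements are known in sparse recovery [13]. Bounds on Fisher information in terms of message length appear in [14], and integer sketches are related to real ones for discrete Gaussian inputs in [15]. To our knowledge, no tradeoff between rounds and sample size was known for exact linear measurements of a noisy halfspace's labels.

## 4. Regularized least squares in rounds

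Let $K(x,t)=\langle\Phi(x),\Phi(t)\rangle$ be a kernel with $q$ features. Regularized least squares with weights $c_i\ge0$ returns the coefficient vector
$$\Big(\sum_ic_i\Phi(x_i)\Phi(x_i)^\top+\lambda mI\Big)^{-1}\sum_ic_iy_i\Phi(x_i).$$
Only the last sum involves the labels. This suggests the following model.

**Definition 1.** A *$T$-round linear learner with budget $B$* has positive integers $B_1,\dots,B_T$ with sum at most $B$. It sees $x_1,\dots,x_m$ and may know $\eta$. In round $t$ it chooses a real matrix $A_t$ with $m$ columns such that
$$|\{A_tz:z\in\{-1,1\}^m\}|\le2^{B_t},$$
and receives $A_ty$. The choice may depend on the points, the earlier answers and internal randomness. After round $T$ it outputs an arbitrary classifier.

Note that $T\le B$. A matrix with $q$ rows and $b$-bit fixed-point entries costs $O(q(b+\log m))$ bits.

**Remark 1.** Every function of $(x_i,y_i)$ is affine in the binary variable $y_i$. Hence a round can be a full-batch gradient or Newton step for any loss and any parametric model, or a step of residual-based reweighting, provided the per-example terms are rounded to fixed point. A round can also read individual labels. A fit with a kernel of infinite rank may require all $m$ labels and is not covered for small $B$.

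## 5. Main results of the paper

**Theorem 1.** For every $T$-round linear learner with budget $B$, there is a halfspace for which, with probability at least $3/4$,
$$\operatorname{err}(\hat f)\ge c\min\Big\{1,\frac{\eta^2\sqrt n}{T^2B\gamma^2m}\Big\}^{1-2^{-T}}.$$

In high dimension, the budget can be removed from the leading term and the correct power of $n$ recovered.

**Theorem 2.** Suppose that $m\ge3$ and $\log m\le n\le B$. For every $T$-round linear learner with budget $B$, there is a halfspace for which, with probability at least $3/4$,
$$\operatorname{err}(\hat f)\ge c\min\Big\{1,\frac{\eta^2n}{T^2\gamma^2m\log^3m}\Big\}^{1-2^{-T}}-\frac{(Bn)^3}{m}.$$

**Theorem 3.** Let $m\ge n$ and $0<\delta<1$. There is a $T$-round linear learner with budget $CTn\log m$, making at most one regularized least squares fit per round, such that for every halfspace, with probability at least $1-\delta$,
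$$\operatorname{err}(\hat f)\le C\Big(\frac{n\log(2/\delta)}{\gamma^2m}\Big)^{1-2^{-T}}.$$

In the corollaries, an error is *guaranteed* if it is achieved with probability at least $3/4$ for every halfspace.

**Corollary 1.** Fix $\eta$ and $T$, and let constants depend on them. Suppose that $m$ is sufficiently large, $n\ge\log m$, and $Cn\log m\le B\le m^{2^{-T}/12}$. Then the best error guaranteed in $T$ rounds with budget $B$ lies between
$$\frac{c}{\log^3m}\Big(\frac nm\Big)^{1-2^{-T}}\quad\text{and}\quad C\Big(\frac nm\Big)^{1-2^{-T}}.$$
The lower bound also holds for $n\le B<Cn\log m$.

**Corollary 2.** Fix $\eta$ and a sufficiently large constant $C_\eta$. If $m$ is sufficiently large and $(n\log m)^2\le B\le m$, then the least number of rounds that guarantees error $C_\eta n\log m/m$ with budget $B$ is
$$\log_2\log_Bm\pm O_\eta(1).$$

**Remark 2.** Finite precision, linearity and noise are all needed for the lower bounds. The single sum $\sum_i2^iy_i$ reveals every label. A nonlinear message of $O(n\log m)$ bits can describe an empirical risk minimizer. If $\eta=0$, there are only $m^{O(n)}$ possible label vectors, and $O(n\log m)$ random subset sums distinguish them all in one round. Some restriction on $B$ is also needed in Theorem 2, since $B=m$ allows all labels to be read.

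## 6. Proofs of main results

### 6.1. Proof methodology

We draw the target from a fine grid and track the total variation of its posterior along grid lines. Small variation prevents accurate estimation.

The main step shows that the sensitivity of the first $t$ answers to the target is governed by one vector $u_t$, with $\|u_t\|^2$ of order at most $B$. Linearity makes this vector a function of the first $t-1$ answers, the points and part of the noise. It therefore cannot be aligned with the target more precisely than those data allow. To handle reuse of the sample, we split the noise into $T$ layers and reserve one for each round.

### 6.2. The prior and its variation

We may fix the learner's internal randomness, since the prior will not depend on it. Write $x_i=g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i\in\mathbb R^n$, and put $G=(g_1,\dots,g_m)$. For a function $\phi$ on $\mathbb R^n$, let $\phi[G]=(\phi(g_i))_{i\le m}$, and let $\|\phi\|_2$ be its Gaussian $L^2$ norm.

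Let $d=n-1$, $0<\tau\le1/\sqrt d$ and $N=\lfloor1/(\tau\sqrt d)\rfloor$. For $\theta\in\mathbb Z^d$ put $w_\theta=(1,\tau\theta)$. The prior $\mu_0$ is uniform on $\Theta=\{1,\dots,N\}^d$, where $\|w_\theta\|\le\sqrt2$. The minors involving the first coordinate show that
$$\|w_\theta\|\,\|w_{\theta'}\|\sin\angle(w_\theta,w_{\theta'})\ge\tau\|\theta-\theta'\|.\tag{1}$$
By comparison of volumes, a ball of radius $r$ contains at most $(5+5r/\sqrt d)^d$ points of $\mathbb Z^d$.

For a probability distribution $\mu$ on $\Theta$, extended by zero, define
$$\omega_j(\mu)=\sum_{\theta\in\mathbb Z^d}|\mu(\theta+e_j)-\mu(\theta)|,\qquad\bar\omega(\mu)=\frac1d\sum_{j=1}^d\omega_j(\mu).$$
Thus $\omega_j(\mu_0)=2/N\le4\tau\sqrt d$. Given a direction $j$, an offset $h\in\mathbb Z^d$ and a function $\psi$ on $\mathbb R$, put
$$D_\theta\psi(g)=\psi(\langle w_{\theta+h+e_j},g\rangle)-\psi(\langle w_{\theta+h},g\rangle).$$

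**Lemma 1.** We have $\omega_j(\mu)\ge1/N$. If $\psi$ has total variation $V$, then
$$\sum_\theta\mu(\theta)|D_\theta\psi(g)|\le V\omega_j(\mu)\ \text{ for every }g,\qquad E_g|D_\theta\psi(g)|\le V\tau.$$
If $\psi$ is smooth, then $\|D_\theta\psi\|_2^2\le\tau^2\int(\psi')^2$.

**Proof.** The maximum of $\mu$ on a line in direction $j$ is at most its variation on that line. The sum of these maxima is therefore at most $\omega_j(\mu)$, and it is at least $1/N$. Along each line, $\langle w_\theta,g\rangle$ is monotone, so the numbers $|D_\theta\psi(g)|$ sum to at most $V$. This proves the first two claims.

For the others, integrate first over the first coordinate of $g$, whose density is less than $1$. The two arguments of $\psi$ differ by $\tau$ times another coordinate. Now use $\int|\psi(a+b)-\psi(a)|\,da\le V|b|$ and $\int(\psi(a+b)-\psi(a))^2da\le b^2\int(\psi')^2$. $\square$

**Lemma 2.** For every finite $H\subset\mathbb Z^d$ and every integer $S\ge1$,
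$$\mu(H)\le S\bar\omega(\mu)+(e/S)^d|H|.$$

**Proof.** Partition $\mathbb Z^d$ into cubes of side $S$, and let $\bar\mu$ be obtained by averaging $\mu$ on each cube. A distribution $p$ on $S$ consecutive integers satisfies
$$\mathrm{KL}(p\,\|\,\mathrm{uniform})\le\log(S\max p)\le S(\max p-\min p).$$
Apply this to the conditional distributions on the lines of each cube. Since the entropy of a random vector is at least the sum of the entropies of its coordinates, each conditioned on all the others, we get $\mathrm{KL}(\mu\|\bar\mu)\le Sd\,\bar\omega(\mu)$. The variational formula for relative entropy gives
$$d\,\mu(H)\le\mathrm{KL}(\mu\|\bar\mu)+\log(1+e^d\bar\mu(H)).$$
Finally, $\bar\mu(H)\le S^{-d}|H|$. $\square$

**Lemma 3.** There is $c_0\in(0,1)$ with the following property. Let $\mu$ be the posterior of $\theta$ given $G$ and all answers. If $E\bar\omega(\mu)\le\omega\le c_0$, then $\operatorname{err}(\hat f)>c\tau\sqrt d/\omega$ with probability at least $3/4$.

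**Proof.** Let $\epsilon=c\tau\sqrt d/\omega$, and let $H$ consist of those $\theta\in\Theta$ against which $\hat f$ has error at most $\epsilon$. Any two corresponding normals form an angle of at most $2\pi\epsilon$. By (1), $H$ has diameter at most $4\pi\epsilon/\tau$, so $|H|\le(5+20\pi c/\omega)^d$. Lemma 2 with $S=\lfloor1/(8\omega)\rfloor$ gives $E\mu(H)\le1/8+1/8$ when $c$ and $c_0$ are small. $\square$

### 6.3. The effect of one round

We enlarge the model so that we can interpolate between targets. For a finitely supported distribution $\nu$ on $\mathbb Z^d$, put
$$F_i^\nu(\theta)=\sum_h\nu(h)\operatorname{sgn}\langle w_{\theta+h},g_i\rangle.$$
In *experiment $\nu$*, draw $\theta\sim\mu_0$ and $G$ independently. Give each index $i$ an independent colour, equal to $0$ with probability $\gamma$ and to each of $1,\dots,T$ with probability $\alpha=2\eta/T$. Then draw the labels independently, with mean $F_i^\nu(\theta)$ for colour $0$ and mean zero otherwise. When $\nu$ is the point mass at $0$, this is random classification noise of rate $\eta$.

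Let $R_t$ be the set of indices of colour $t$, and call $\Lambda_t=(R_t,y_{R_t})$ the $t$-th layer. The layers are jointly independent of $(\theta,G)$, and their law does not depend on $\nu$. Put
$$\sigma_t=(A_1y,\dots,A_ty),\qquad\mathcal F_t=(G,\sigma_t,\Lambda_{t+1},\dots,\Lambda_T).$$
These collections of data are not nested in $t$. Let $\mu_t$ be the posterior of $\theta$ given $\mathcal F_t$, and define
$$\Omega_t=\sup\{E_\nu\,\omega_j(\mu_t):\ j\le d,\ \nu\text{ supported on }\|h\|_1\le T-t\}.$$
For $t=0$ the posterior is the prior, so $\Omega_0\le4\tau\sqrt d$.

For $t\ge1$, stack $A_1,\dots,A_t$ into a matrix $A$, and let $A_{R_t}$ consist of its columns in $R_t$. Let $u_t$ be the centroid of
$$\{z\in\{-1,1\}^{R_t}:A_{R_t}z=A_{R_t}y_{R_t}\},\tag{2}$$
extended by zero to a vector in $[-1,1]^m$.

**Lemma 4.** In every experiment the following hold.

(a) The vector $u_t$ is a function of $\mathcal F_{t-1}$.

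(b) It is the conditional expectation of $y1_{R_t}$ given $G$, $\theta$, the colours, the labels outside $R_t$, and $\sigma_t$.

(c) $E[\langle a,u_t\rangle^2\mid G,\theta]\le\|a\|^2$ for every $a=a(G,\theta)\in\mathbb R^m$.

(d) $E[\|u_t\|^2\mid G,\theta]\le2B$, and $\Pr(\|u_t\|^2>2B+2x)\le e^{-x}$ for $x>0$.

**Proof.** The matrix $A$ is determined by $G$ and $\sigma_{t-1}$, which proves (a).

A label vector produces a given transcript exactly when it satisfies the linear equations recorded in that transcript. Given $G$, $\theta$, the colours and the labels outside $R_t$, the vector $y_{R_t}$ is uniform on its cube. Conditioning also on $\sigma_t$ makes it uniform on (2), because the contribution of the other labels cancels. This proves (b), and (c) follows by Jensen's inequality.

Let $p$ be the fraction of the cube occupied by (2). Jensen's inequality gives the standard estimate
$$e^{\|u_t\|^2}\le p^{-1}E_ze^{\langle u_t,z\rangle}\le p^{-1}e^{\|u_t\|^2/2},$$
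where $z$ is uniform on the cube. Thus $\|u_t\|^2\le2\log(1/p)$. Now $p$ is the conditional probability of the observed transcript, and at most $2^B$ transcripts are possible. Hence $\log(1/p)$ has conditional mean at most $B\log2$, and it exceeds $B\log2+x$ with probability at most $e^{-x}$. $\square$

Define
$$M_t=\sup E_\nu\big|\langle(D_\theta\operatorname{sgn})[G],u_t\rangle\big|.$$
The supremum is over the direction $j$ and the offset $\|h\|_1\le T-t$ in $D_\theta$, and over all $\nu$ admitted in the definition of $\Omega_{t-1}$.

**Proposition 1.** For $1\le t\le T$, we have $\Omega_t\le4\tau\sqrt d+(\gamma/\alpha)M_t$.

**Proof.** Fix $j$ and $\nu$ admitted in $\Omega_t$. Let $P_\theta(\sigma)$ be the probability of $\sigma_t=\sigma$ given $\theta$, $G$ and the layers after $t$. By Bayes' rule,
$$\begin{aligned}E_\nu\omega_j(\mu_t)&=E\sum_{\theta,\sigma}\big|\mu_0(\theta+e_j)P_{\theta+e_j}(\sigma)-\mu_0(\theta)P_\theta(\sigma)\big|\\&\le\omega_j(\mu_0)+E\sum_\theta\mu_0(\theta)\sum_\sigma|P_{\theta+e_j}(\sigma)-P_\theta(\sigma)|.\end{aligned}\tag{3}$$
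For $0\le s\le1$ put $\nu_s=(1-s)\nu+s\,\nu(\cdot-e_j)$. This distribution is admitted in $\Omega_{t-1}$, and its transcript law $P^s_\theta$ interpolates between $P_\theta$ and $P_{\theta+e_j}$. Write $E^s$ for the corresponding conditional expectation.

Put $\kappa=\gamma+t\alpha$. Under our conditioning, the unrevealed labels are independent with means $\gamma F_i^{\nu_s}(\theta)/\kappa$, and each has colour $t$ with probability $\alpha/\kappa$. The derivative of $P^s_\theta(\sigma)$ with respect to the mean of $y_i$ is half the difference between its values with $y_i$ set to $1$ and to $-1$. Labels of colour $t$ are fair coins, so this derivative equals
$$\frac\kappa\alpha E^s\big[1_{\{i\in R_t\}}\,y_i\,1_{\{\sigma_t=\sigma\}}\big].$$
The chain rule and Lemma 4(b) now give
$$\frac d{ds}P^s_\theta(\sigma)=\frac\gamma\alpha E^s\big[\langle F^\nu(\theta+e_j)-F^\nu(\theta),u_t\rangle1_{\{\sigma_t=\sigma\}}\big].$$
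The vector $F^\nu(\theta+e_j)-F^\nu(\theta)$ is the $\nu$-average over $h$ of $(D_\theta\operatorname{sgn})[G]$. Taking absolute values, summing over $\sigma$ and integrating over $s$ bounds the last term of (3) by $(\gamma/\alpha)M_t$. $\square$

**Proof of Theorem 1.** Fix $j,h,\nu$ admitted in $M_t$, and put $p_i=E[\,|D_\theta\operatorname{sgn}(g_i)|\mid\mathcal F_{t-1}]$. Lemma 1 gives $p_i\le2\omega_j(\mu_{t-1})$. By Lemma 4(a) and the Cauchy–Schwarz inequality,
$$E|\langle(D_\theta\operatorname{sgn})[G],u_t\rangle|\le E\Big[\|u_t\|\Big(\sum_ip_i^2\Big)^{1/2}\Big]\le\Big(2\Omega_{t-1}\,E\Big[\|u_t\|^2\sum_ip_i\Big]\Big)^{1/2}.$$
The last expectation equals $E[\|u_t\|^2\sum_i|D_\theta\operatorname{sgn}(g_i)|]$. By Lemmas 4(d) and 1, it is at most $4Bm\tau$. Hence $M_t\le3\sqrt{Bm\tau\Omega_{t-1}}$.

Put $V_t=\Omega_t/(\tau\sqrt d)$ and $J=\max\{1,T^2B\gamma^2m/(\eta^2\sqrt n)\}$. Proposition 1 yields
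$$V_0\le4,\qquad V_t\le4+C\sqrt{JV_{t-1}}.\tag{4}$$
Choose an absolute constant $C_1\ge4+C\sqrt{C_1}$. Induction gives
$$V_t\le C_1J^{1-2^{-t}}.\tag{5}$$
Take $\tau$ small enough that Lemma 3 applies with $\omega=C_1\tau\sqrt d\,J^{1-2^{-T}}$. The claimed bound then holds with probability at least $3/4$ on average over the prior, and so for some target. $\square$

### 6.4. The sharp bound in high dimension

The posterior depends on $G$, so we need a comparison of empirical and Gaussian norms that is uniform over convex combinations. Its proof uses Maurey's sampling argument [16].

**Lemma 5.** Let $\mathcal G$ be a finite family of functions with $|\phi|\le1$ and $m\|\phi\|_2^2\le P$. Suppose that $Q=\log|\mathcal G|+4\log m+2\le P$. With probability at least $1-m^{-4}$, every $\phi\in\mathcal G$ satisfies $\|\phi[G]\|^2\le3P$, and every convex combination $\Psi$ of members of $\mathcal G$ satisfies
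$$\|\Psi[G]\|^2\le4m\|\Psi\|_2^2+24\sqrt{PQ}\,\sup|\Psi|.$$

**Proof.** If $0\le v\le b$, then $Ee^{v/b}\le e^{2Ev/b}$. Therefore
$$\Pr\Big(\sum_iv(g_i)>2mEv+bx\Big)\le e^{-x}.$$
For $k\ge1$ put $b_k=\sqrt{P/Q}/k$. For every average $\Psi_k$ of $k$ members of $\mathcal G$, apply this inequality to $v=\min\{\Psi_k^2,b_k^2\}$ with $x=kQ$. Outside an event of probability at most $\sum_k|\mathcal G|^ke^{-kQ}\le m^{-4}$, all these averages satisfy
$$\sum_i\min\{\Psi_k(g_i)^2,b_k^2\}\le2m\|\Psi_k\|_2^2+P/k.\tag{6}$$
Since $b_1\ge1$, the case $k=1$ is the first claim.

Given $\Psi\ne0$, take $k=\lfloor b_1/\sup|\Psi|\rfloor$. Then $\sup|\Psi|\le b_k$ and $P/k\le2\sqrt{PQ}\sup|\Psi|$. Form $\Psi_k$ by sampling $k$ members independently according to the weights of $\Psi$. In expectation over this sampling,
$$m\|\Psi_k\|_2^2\le m\|\Psi\|_2^2+P/k,\qquad\|(\Psi-\Psi_k)[G]\|^2\le3P/k.$$
Pointwise, $\Psi^2\le2\min\{\Psi_k^2,b_k^2\}+2(\Psi-\Psi_k)^2$. Together with (6), this gives $\|\Psi[G]\|^2\le4m\|\Psi\|_2^2+12P/k$. $\square$

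**Proposition 2.** Let $m$ be sufficiently large and $L=\log m\le n\le B$. Put $P=(Bn)^2$ and $\tau=P/m$, and suppose that $\tau\sqrt d\le1$ and $\tau T\le1$. Then
$$M_t\le CL^{5/4}\Big(\frac{P\,\Omega_{t-1}}{\sqrt n}\Big)^{1/2}+C\sqrt{BP}\,\Omega_{t-1}.$$

**Proof.** Fix $j,h,\nu$ admitted in $M_t$, and write $\mu=\mu_{t-1}$, $u=u_t$ and $\Omega=\Omega_{t-1}$. All normals below have length at most $3$. Since $N\le m$, Lemma 1 shows that $\omega_j(\mu)$, $\bar\omega(\mu)$ and $\Omega$ are at least $1/m$.

*Step 1: the local scale of the posterior.* For $0\le k\le2L$, put $r_k=2^{k+2}\sqrt d$ and
$$H_k=\big\{\theta\in\Theta:\mu\{\theta':\|\theta'-\theta\|\le r_k\}\ge m^{-4}\big\}.$$
These sets increase with $k$, and the last one is $\Theta$. For $\theta\notin H_0$, define $k(\theta)$ by $\theta\in H_{k(\theta)}\setminus H_{k(\theta)-1}$.

A maximal family of disjoint balls of radius $r_k$ centred in $H_k$ has at most $m^4$ members. The doubled balls cover $H_k$, so $|H_k|\le m^4(C2^k)^d$. Since $d\ge L/2$, Lemma 2 with $S$ a large constant multiple of $2^k$ gives
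$$\mu(H_k)\le C2^k\bar\omega(\mu)+m^{-4},\qquad\text{hence}\qquad\Pr(\theta\in H_k)\le C2^k\Omega.\tag{7}$$

*Step 2: splitting the sign function.* Fix an even real Schwartz function $\chi$ whose Fourier transform $\hat\chi(\xi)=\int\chi(a)e^{-i\xi a}da$ equals $1$ on $[-1,1]$. Put
$$s_k=\frac{\tau r_k}{36\sqrt L},\qquad\psi_k=\operatorname{sgn}*\big(s_k^{-1}\chi(\cdot/s_k)\big),\qquad\zeta_k=\operatorname{sgn}-\psi_k.$$
Both functions have supremum and total variation at most $C$, and $\int(\psi_k')^2\le C/s_k$.

The function $\zeta_k$ is integrable. Its Fourier transform is $2(1-\hat\chi(s_k\xi))/(i\xi)$, which vanishes for $|\xi|\le1/s_k$. Consequently, if $Z$ is Gaussian with any mean and standard deviation $b\ge3\sqrt L\,s_k$, then
$$|E\zeta_k(Z)|\le C\int_{1/s_k}^\infty e^{-b^2\xi^2/2}\frac{d\xi}\xi\le Cm^{-4}.\tag{8}$$

Apply Lemma 5 to the functions $0$, $D_\theta\operatorname{sgn}$ and $\pm D_\theta\zeta_k$, for $\theta\in\Theta$ and $k\le2L$, divided by a suitable constant. Lemma 1 verifies the norm condition, and $Q\le CnL\le P$. By Lemma 4(d), $\|u\|^2\le10B$ except with probability $m^{-4}$. All inner products below are at most $Cm$ in absolute value. The two exceptional events therefore contribute at most $Cm^{-3}\le C\Omega$, which we absorb in the final bound.

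We treat $\theta\in H_0$ separately, and otherwise write $D_\theta\operatorname{sgn}=D_\theta\psi_{k(\theta)}+D_\theta\zeta_{k(\theta)}$.

*Step 3: the set $H_0$.* Outside the exceptional events, $|\langle(D_\theta\operatorname{sgn})[G],u\rangle|\le C\sqrt{BP}$. By (7), the event $\theta\in H_0$ contributes at most $C\sqrt{BP}\,\Omega$.

*Step 4: the smooth part.* For fixed $k$, the vector $(D_\theta\psi_k)[G]$ depends only on $(G,\theta)$. Lemmas 4(c) and 1 give
$$E\langle(D_\theta\psi_k)[G],u\rangle^2\le\frac{Cm\tau^2}{s_k}\le CP2^{-k}\sqrt{L/d}.$$
By (7) and the Cauchy–Schwarz inequality, the event $k(\theta)=k$ contributes at most $CL^{1/4}(P\Omega/\sqrt n)^{1/2}$. Summing over $k$ gives the first term of the proposition.

*Step 5: the remainder.* Condition on $\mathcal F_{t-1}$, which fixes $G$, $\mu$ and $u$. For $\theta\in H_0$ put $\phi_\theta=0$. Otherwise put $\phi_\theta=\pm D_\theta\zeta_{k(\theta)}$, choosing the sign so that $\langle\phi_\theta[G],u\rangle\ge0$. The conditional contribution of the remainder is
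$$\langle\Psi[G],u\rangle\le\|\Psi[G]\|\,\|u\|,\qquad\text{where }\Psi=\sum_\theta\mu(\theta)\phi_\theta.$$
Applying Lemma 1 for each $k$ gives $\sup|\Psi|\le CL\,\omega_j(\mu)$.

We claim that $\|\Psi\|_2^2\le Cm^{-4}$. Fix $\theta\notin H_0$ and let $k=k(\theta)$. The points $\theta'$ within distance $r_{k-1}$ of $\theta$ have total mass less than $m^{-4}$, and all the functions $\phi_{\theta'}$ are bounded by $C$.

For any other $\theta'$ with $\phi_{\theta'}\ne0$, the Gaussian inner product of $\phi_\theta$ and $\phi_{\theta'}$ is a sum of four terms of the form
$$\pm E_g\big[\zeta_k(\langle w_a,g\rangle)\,\zeta_{k'}(\langle w_{a'},g\rangle)\big],\qquad\|a-a'\|\ge r_{k-1}-1\ge r_k/4.$$
By (1), the conditional standard deviation of $\langle w_a,g\rangle$ given $\langle w_{a'},g\rangle$ is at least $\tau r_k/12=3\sqrt L\,s_k$. Each term is thus $O(m^{-4})$ by (8). Averaging over $\theta$ and $\theta'$ proves the claim.

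Outside the exceptional events, Lemma 5 now gives $\|\Psi[G]\|^2\le CL\,\omega_j(\mu)\sqrt{PnL}$. Since $E\|u\|^2\le2B$, the expected contribution is at most
$$C\big(BL\,\Omega\sqrt{PnL}\big)^{1/2}=CL^{3/4}(P\Omega/\sqrt n)^{1/2},$$
where we used $B=\sqrt P/n$. This completes the proof. $\square$

**Proof of Theorem 2.** Put $J=\max\{1,T^2\gamma^2mL^3/(\eta^2n)\}$ and $\tau=(Bn)^2/m$. We may assume that the asserted bound is positive, that is,
$$\tau BnJ^{1-2^{-T}}<c.\tag{9}$$
For small $c$, this implies that $m$ is large, $\tau\sqrt d\le1$ and $\tau T\le1$. So Proposition 2 applies.

We prove (5) by induction, with the new value of $J$. If it holds for $t-1$, then (9) gives $\Omega_{t-1}\le C_1c/(B\sqrt n)$. We choose $c\le c_0/C_1$, so that $\Omega_{t-1}\le1/(B\sqrt n)$. The second term in Proposition 2 is then at most a constant multiple of the first. Proposition 1 yields (4), with an absolute constant independent of $C_1$, and hence (5) for $t$.

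Finally, (9) shows that $\omega=C_1\tau\sqrt d\,J^{1-2^{-T}}\le c_0$. Lemma 3 finishes the proof. $\square$

### 6.5. Repeated least squares

We first record the guarantee of [1] in a form that allows rounding.

**Lemma 6.** Take $k\le m$ examples with unit normal $w$. Let $\hat\Sigma=k^{-1}\sum x_ix_i^\top$ and $Z=k^{-1}\sum y_i\tilde x_i$, where $\tilde x_i$ is $x_i$ rounded coordinatewise to multiples of $1/(mn)$. With probability at least $1-\delta$, the normalization of $(\hat\Sigma+I/n)^{-1}Z$ is within distance $C\sqrt{n\log(2/\delta)/(\gamma^2k)}$ of $w$.

**Proof.** We may assume that the bound is less than $2$. We have $E[y_ix_i]=aw$ with $a\ge\gamma/(2\sqrt n)$. The bounded differences inequality, with a rounding error of at most $1/m$, gives $\|Z-aw\|\le C\sqrt{\log(2/\delta)/k}$ with probability $1-\delta/2$. The covariance estimate for isotropic sub-Gaussian vectors [17, Theorem 4.6.1] gives $\|n\hat\Sigma-I\|\le C\sqrt{n\log(2/\delta)/k}$ with the same probability. Hence $2(n\hat\Sigma+I)^{-1}Z/a$ is within the stated distance of $w$, and normalizing at most doubles the distance. $\square$

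**Proof of Theorem 3.** The learner multiplies the points by independent random radii to make them standard Gaussian. Round $t$ uses its own block of $\lfloor m2^{t-1-T}\rfloor$ examples and is allowed failure probability $\delta2^{t-1-T}$. For a large constant $C_2$, define
$$a_t=C_24^{T-t}\frac{n\log(2/\delta)}{\gamma^2m},\qquad\epsilon_0=1,\qquad\epsilon_t=\min\{\epsilon_{t-1},\sqrt{a_t\epsilon_{t-1}}\}.$$
We maintain a unit vector $v$ with $\angle(v,w)\le\epsilon_t$ whenever $\epsilon_t<1$.

Write $\epsilon=\epsilon_{t-1}$. If $a_t\ge\epsilon$, skip the round. Otherwise, following [6], keep each point $g$ of the block with probability $\exp(-(\epsilon^{-2}-1)\langle v,g\rangle^2/2)$. The acceptance probability is $\epsilon$, and accepted points have law $N(0,U^2)$, where $U=I-(1-\epsilon)vv^\top$. The normalized points $U^{-1}g$ are therefore uniform on the sphere, and their labels come from the normal $Uw$ with noise rate $\eta$.

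Apply Lemma 6 to these points. By a Chernoff bound for their number, and for large $C_2$, we obtain with the allowed failure probability a unit vector $v'$ such that
$$\Big\|v'-\frac{Uw}{\|Uw\|}\Big\|\le\xi:=\frac16\sqrt{a_t/\epsilon}.$$
Replace $v$ by the normalization of $U^{-1}v'$. Since $\|Uw\|\le\sqrt2\epsilon$, we have, in terms of the old $v$,
$$\|Uw\|\,U^{-1}v'=w+bv+z,\qquad|b|\le\sqrt2\xi,\quad\|z\|\le\sqrt2\epsilon\xi.$$
The component of this vector along $w$ is at least $1/2$, and its orthogonal component has length at most $2\sqrt2\epsilon\xi$. The new angle is thus at most $6\epsilon\xi=\epsilon_t$.

Finally,
$$\epsilon_T\le\prod_{t=1}^Ta_t^{2^{t-1-T}}\le4\Big(\frac{C_2n\log(2/\delta)}{\gamma^2m}\Big)^{1-2^{-T}}.$$
Each round obtains $n$ sums of $O(\log m)$ bits each. $\square$

**Proof of Corollary 1.** The upper bound is Theorem 3. In Theorem 2, the subtracted term is at most $B^6/m\le m^{2^{-T}/2-1}$. For large $m$ this is less than half the leading term. $\square$

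**Proof of Corollary 2.** Constants here depend on $\eta$. Since $T\le B$, Theorem 1 gives error at least $cm^{2^{-T}}/(B^3m)$. Reaching the stated error therefore requires $m^{2^{-T}}\le CB^4$, that is, $T\ge\log_2\log_Bm-O(1)$.

Conversely, run the learner of Theorem 3 on half the sample, with $\delta=1/12$ and $T=\lceil\log_2\log_Bm\rceil+3$. For large $m$ it uses at most $B/2$ bits. It returns a vector $v$ within angle $\epsilon=CnB^{1/8}/m$ of $w$.

All halfspaces within angle $\epsilon$ of $v$ agree outside the band $|\langle v,x\rangle|\le\epsilon$. The expected number of points from the other half of the sample in this band is at most $Cm\sqrt n\,\epsilon\le CB^{7/8}$. With probability at least $11/12$, one more round can read all their labels within the remaining budget.

These labels determine an empirical risk minimizer among those halfspaces. For a class of VC dimension at most $n$ that contains the target, such a minimizer has expected error $O(n\log m/(\gamma^2m))$ [3]. Markov's inequality completes the proof. $\square$

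## 7. Conclusion and future directions

In the range of Corollary 1, the rate of [1] is optimal up to logarithms among all one-round linear learners, and repeating its algorithm is similarly optimal for each fixed number of rounds. We have not determined the correct logarithmic factors, the dependence on $\eta$ as $\eta\to0$, or the exact budget at which reading individual labels becomes more useful than fitting. The last question amounts to finding the best replacement for the term $(Bn)^3/m$ in Theorem 2.
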